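# How Overconfident Can LR-GLM Be? Sharp Bounds for Low-Rank Data Approximations in Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition of the design matrix makes Bayesian inference in generalized linear models much cheaper. Trippe et al. (2019), who call this approach LR-GLM, proved that in Gaussian linear regression it is conservative: it never decreases a posterior variance. We determine how much of this guarantee survives in logistic regression with a standard Gaussian prior. Consider $N\ge20$ observations, a rank $3\le M\le N/2$, and discarded singular values at most $\varepsilon$, and set $K=N\min(\varepsilon^4,\varepsilon)$. We prove that the worst-case factor by which LR-GLM understates the posterior standard deviation of a linear combination of coefficients is
$$1+\Theta\big(\varepsilon+\sqrt K+K\big).$$
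Approximate conservativeness therefore has its threshold at $\varepsilon\asymp N^{-1/4}$. The upper bound does not depend on the dimension, the retained singular values, or the responses. For large $K$, the lower bound is attained with constant probability by data drawn from the model itself. We also show that the Laplace version of LR-GLM can be unboundedly overconfident however small $\varepsilon$ is.

## 1 Introduction

An analyst who fits a regression with many covariates usually wants to know which effects the data have pinned down and which remain uncertain. The Bayesian posterior answers this question, but at scale it must be approximated. Errors in the reported uncertainty then have unequal consequences. An interval that is too wide loses information, whereas an interval that is too narrow can support a conclusion that the data do not warrant.

Trippe et al. (2019) proposed LR-GLM, which replaces the design matrix of a generalized linear model (GLM) by a rank-$M$ approximation. One of the three properties they emphasize is *conservativeness*: the approximation should report at least as much uncertainty as the exact posterior. They prove this for conjugate Gaussian regression (their Corollary 4.3) and support it by experiments for logistic regression. It is natural to ask whether the proof extends to logistic regression, perhaps with a constant factor lost.

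In this work we find the best possible extension, up to absolute constants. Take a standard Gaussian prior and $N$ observations. Let $\varepsilon$ bound the discarded singular values and put $K=N\min(\varepsilon^4,\varepsilon)$. We establish three things for logistic regression.

1. *A guarantee for all data.* LR-GLM understates no standard deviation by more than a factor $11+16K$. On the retained coordinates, its symmetrized Kullback–Leibler (KL) divergence from the exact posterior is at most $2N\varepsilon^4$.
2. *A matching example.* For $N\ge20$, $3\le M\le N/2$ and large $K$, LR-GLM can confine a coefficient to within $O(1/K)$ of zero when its true value is at least one and its exact posterior standard deviation is of order one. This happens with constant probability under correct specification. Every conservative method that works from the truncated data must sometimes overstate a standard deviation by a factor of order $K$.
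3. *A separation between sampling and Laplace.* Our guarantee concerns the distribution targeted by Markov chain Monte Carlo under LR-GLM. Its Laplace approximation has no such guarantee, even with three observations.

## 2 Low-rank approximations in Bayesian GLMs

Let $X\in\mathbb R^{N\times D}$ have rows $x_n^\top$, and let $Y=(y_1,\dots,y_N)$ be the responses. We write $f_n(x_n^\top\beta)$ for the negative log likelihood of observation $n$, and $\Phi(z)=\sum_n f_n(z_n)$ for $z\in\mathbb R^N$. In logistic regression, $y_n\in\{-1,1\}$ and $f_n(r)=-\log\sigma(y_nr)$, where $\sigma(r)=1/(1+e^{-r})$. The prior is $\mathcal N(0,I_D)$ throughout. The prior $\mathcal N(0,\sigma_\beta^2I_D)$ is covered by replacing $X$ with $\sigma_\beta X$.

Let $[U,\bar U]$ be an orthogonal matrix, with $U\in\mathbb R^{D\times M}$. The exact and LR-GLM posteriors are
$$p(\beta)\propto e^{-\|\beta\|^2/2-\Phi(X\beta)},\qquad \tilde p(\beta)\propto e^{-\|\beta\|^2/2-\Phi(XUU^\top\beta)} .$$
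Unless stated otherwise, $U$ consists of the $M$ leading right singular vectors of $X$. The retained singular values are $\lambda_1\ge\dots\ge\lambda_M$, and the largest discarded one is $\bar\lambda_1=\|X-XUU^\top\|_2$.

We call $u=U^\top\beta$ the retained coordinates and $w=\bar U^\top\beta$ the discarded coordinates. Let $\pi$ and $\tilde\pi$ be the laws of $u$ under $p$ and $\tilde p$. Under $\tilde p$, the vector $w$ is standard Gaussian and independent of $u$.

With $\Sigma$ and $\tilde\Sigma$ the covariances of $p$ and $\tilde p$, define the *overconfidence factor*
$$\Gamma=\max_{v\ne0}\left(\frac{v^\top\Sigma v}{v^\top\tilde\Sigma v}\right)^{1/2}.$$
Conservativeness is the statement $\Gamma\le1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Related work.** For non-conjugate models, Trippe et al. (2019, Theorem 5.2 and Corollary 5.6) bound the error in the mode and the Wasserstein distance between two Laplace approximations. These bounds are first order in $\bar\lambda_1$, and the Wasserstein bound grows with $\lambda_1$. They measure absolute error, so they say little about the ratio of two small variances.

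Low-rank posterior approximation is well understood in linear Gaussian models (Spantini et al., 2015; Carere and Lie, 2024; Lie et al., 2026). For general likelihoods, Zahm et al. (2022) and Cui and Tong (2022) certify approximations that average over the discarded directions. Their bounds use the expected squared gradient of the log likelihood in those directions, which for logistic regression can be of order $N\varepsilon^2$. Wenger et al. (2022) obtain conservative approximations for Gaussian process regression. Tatzel et al. (2025) apply that method to the Gaussian subproblems of a Laplace approximation, so their point of comparison is a Gaussian surrogate. We know of no earlier sharp bound on $\Gamma$ for a non-Gaussian likelihood.

It is classical that omitting a non-confounding covariate from a logistic regression attenuates the remaining effects (Gail et al., 1984; Neuhaus and Jewell, 1993) and reduces their asymptotic variance (Robinson and Jewell, 1991). Some failure of conservativeness is therefore to be expected, and attenuation drives our main example. Our contribution is the size of the failure.

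Our upper bound uses the transport inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017), and the self-concordance condition of Bach (2010). Related stability bounds for strongly log-concave posteriors appear in work on privacy (Minami et al., 2016; Zhou and Liu, 2026), where they depend on the norms of the covariates.

## 3 The worst-case overconfidence of LR-GLM

Let $\Gamma^*(N,M,\varepsilon)$ be the supremum of $\Gamma$ in logistic regression over all $D>M$, all $X\in\mathbb R^{N\times D}$ with $\bar\lambda_1\le\varepsilon$, and all $Y$. Recall that $K=N\min(\varepsilon^4,\varepsilon)$.

**Theorem 3.1.** *For all $N\ge20$, $3\le M\le N/2$ and $\varepsilon>0$,*
$$c\big(\varepsilon+\sqrt K+K\big)\le\Gamma^*(N,M,\varepsilon)-1\le C\big(\varepsilon+\sqrt K+K\big).$$

*Table 1. The four regimes of Theorem 3.1.*

| Range of $\varepsilon$ | Order of $\Gamma^*-1$ |
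|---|---|
| $\varepsilon\le N^{-1/2}$ | $\varepsilon$ |
| $N^{-1/2}\le\varepsilon\le N^{-1/4}$ | $\sqrt N\varepsilon^2$ |
| $N^{-1/4}\le\varepsilon\le1$ | $N\varepsilon^4$ |
| $\varepsilon\ge1$ | $N\varepsilon$ |

Along any sequence covered by the theorem, $\Gamma^*\to1$ if and only if $N\varepsilon^4\to0$. Likewise, $\Gamma^*$ stays bounded if and only if $N\varepsilon^4$ does. In particular, overconfidence can diverge while the error of the data approximation tends to zero in operator norm.

The next two sections give the main ingredients. Proofs appear in Appendices B and C.

## 4 Guarantees for arbitrary data

In this section $U$ may be any matrix with orthonormal columns such that $\|X-XUU^\top\|_2\le\varepsilon$. The results therefore also apply to a randomized singular value decomposition, or to a subspace chosen using $Y$.

**Theorem 4.1.** *Suppose that each $f_n$ is three times continuously differentiable, with*
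$$|f_n'|\le G,\qquad 0\le f_n''\le L,\qquad |f_n'''|\le\kappa f_n''$$
*for some $G,L,\kappa>0$. Then*
$$\mathrm{KL}(\pi\|\tilde\pi)+\mathrm{KL}(\tilde\pi\|\pi)\le3L(G+\kappa/2)^2N\varepsilon^4. \tag{1}$$
*In logistic regression the left side is at most $2N\varepsilon^4$, and $\mathrm{KL}(\pi\|\tilde\pi)\le2K$.*

The retained part of the design does not enter (1). The posterior may be very concentrated or far from Gaussian, and the data may be separable. The hypotheses also hold for binomial and negative binomial regression with bounded counts and the usual links, and for linear regression with logistic errors.

**Corollary 4.2.** *In logistic regression,*
$$\Gamma\le11+16K\qquad\text{and}\qquad\Gamma\le1+C\big(\varepsilon+\sqrt K+K\big).$$
*Moreover, every $v$ in the span of $U$ satisfies*
$$\big|\mathbb E_p[v^\top\beta]-\mathbb E_{\tilde p}[v^\top\beta]\big|\le(3+4K)\,(v^\top\tilde\Sigma v)^{1/2}.$$

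Multiplying the LR-GLM standard deviations by $11+16K$ thus restores conservativeness. Computing this factor requires only $N$ and $\varepsilon$.

*Remark 4.3.* Inequality (1) does not extend to the full vector $\beta$. The posterior mean of a discarded coordinate can be of order $\varepsilon\sqrt N$ (Appendix C.3). For $N^{-1/2}\ll\varepsilon\ll N^{-1/4}$, LR-GLM may therefore miss large effects in the discarded directions while still describing the retained directions accurately.

## 5 Limits of conservativeness

### 5.1 Overconfidence in a correctly specified model

Theorem 4.1 allows adversarial responses, so one might hope for a better bound when the model is correct. The next result rules this out.

**Theorem 5.1.** *Let $N\ge20$, $3\le M\le N/2$, $K\ge1$ and $R\ge\max(\varepsilon,\log N)$. There is a design with $\bar\lambda_1=\varepsilon<\lambda_M$, with all rows of norm at most $2R$, and with the first coordinate vector in the span of $U$, for which the following holds. Draw $\beta^*$ from the prior and $Y$ from the logistic model. With probability at least $c$,*
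$$\beta_1^*\ge1,\qquad \mathrm{Var}_p(\beta_1)\ge c,\qquad \mathbb E_{\tilde p}[\beta_1^2]\le\frac{C}{K\min(K,R)} .$$

Taking $R\ge K$ gives $\Gamma\ge cK$. For $\varepsilon\le1$, rows of norm $O(\log N)$ already give $\Gamma\ge c\sqrt K$. The threshold $N^{-1/4}$ therefore does not rely on very large covariates. We do not know whether the dependence on $R$ is optimal when $R\ll K$.

Informally, the construction works as follows. Two groups of observations reveal that $|\beta_1|\le\beta_2$ and little else about $\beta_1$. Two further groups measure $\beta_2$ through the difference of their success rates. The discarded covariates attenuate the success rate of one of these groups. LR-GLM cannot represent this effect and reads it as evidence that $\beta_2$ is negative. Its posterior is pushed into the tip of the cone $|\beta_1|\le\beta_2$, where $\beta_1$ has almost no room to vary.

*Remark 5.2.* On the event of Theorem 5.1, LR-GLM gives probability at most $C/(K\min(K,R))$ to the set $\{\beta_1\ge1\}$, which contains the truth. When $R\ge K$, inequality (6) below also gives $\mathrm{KL}(\pi\|\tilde\pi)\ge cK-2$. The bound $2K$ in Theorem 4.1 is thus sharp up to a constant for large $K$.

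### 5.2 The cost of restoring conservativeness

A more elaborate correction cannot avoid the factor $K$, even if it knows the whole discarded spectrum.

**Corollary 5.3.** *Let $N\ge20$, $3\le M\le N/2$ and $K\ge1$. Consider any rule that computes marginal variances from $XUU^\top$, $Y$ and all the singular values of $X$. Suppose that it never understates an exact marginal variance in logistic regression when $\bar\lambda_1\le\varepsilon$. Then on some such dataset, for which $\pi=\tilde\pi$, it overstates the standard deviation of a retained coefficient by a factor of at least $cK$.*

### 5.3 LR-Laplace

LR-Laplace is the Gaussian centered at the mode of $\tilde p$ whose precision is the Hessian of $-\log\tilde p$ at that mode.

**Proposition 5.4.** *For every $\varepsilon\in(0,1]$ there is a sequence of logistic regression datasets with $N=3$, $D=2$, $M=1$ and $\bar\lambda_1\le\varepsilon$ along which the LR-Laplace variance of $\beta_1$ tends to zero. Along the same sequence, the exact posterior variance of $\beta_1$ has a positive limit, and its variance under the ordinary Laplace approximation has limit inferior at least $2/3$.*

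In this sequence $\lambda_1\to\infty$. Hence no bound on the Wasserstein distance between Laplace and LR-Laplace can both vanish with $\bar\lambda_1$ and hold uniformly in $\lambda_1$. On the same datasets, $\tilde p$ itself has $\Gamma\le1+C\varepsilon$.

**Consequences for the choice of rank.** To guarantee nearly conservative variances from samples of $\tilde p$, it suffices to increase $M$ until $N\bar\lambda_1^4$ is small. In the range of Theorem 3.1, no weaker condition on $N$ and $\bar\lambda_1$ suffices. This is a worst-case statement with unoptimized constants. Particular designs, such as those in the experiments of Trippe et al. (2019), can behave much better.

## Appendix A. Published results used in the proofs

**(F1) Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). Under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$, every smooth square-integrable $g$ satisfies
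$$\mathrm{Var}(g)\le\mathbb E[\nabla g^\top(\nabla^2V)^{-1}\nabla g].$$
If $\nabla^2V\succeq I$, the covariance is therefore at most $I$. The same holds for every exponential tilt of the density, so $\log\mathbb Ee^{b^\top(x-\mathbb Ex)}\le\|b\|^2/2$.

**(F2) Transport inequality** (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017, Proposition 1 of the arXiv version). Let $\mu\propto e^{-V}$, with $V$ smooth and $\int(1+\|x\|^2+\|\nabla V\|^2)e^{-V}<\infty$. For every probability density $\nu$,
$$\inf\mathbb E\big[V(x)-V(x')-\nabla V(x')^\top(x-x')\big]\le\mathrm{KL}(\nu\|\mu),$$
where the infimum is over couplings of $x\sim\nu$ and $x'\sim\mu$.

**(F3) Log-concave laws on the line** (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). If $S$ has a log-concave density, that density is at most $\mathrm{Var}(S)^{-1/2}$. If also $\mathbb ES^2\le1$, then $\mathbb P(|S|>r)\le e^{1-r}$. By Prékopa's theorem, these facts apply to nonzero linear functionals of log-concave vectors.

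**(F4) FKG inequality** (Karlin and Rinott, 1980). Let $q$ be a positive smooth density on $(0,\infty)^2$ with $\partial_1\partial_2\log q\ge0$. Any two coordinatewise nondecreasing, square-integrable functions have nonnegative covariance under $q$.

## Appendix B. Proofs of the upper bounds

Put $A=XU$ and $B=X\bar U$, so that $X\beta=Au+Bw$ and $\|B\|_2\le\varepsilon$. Every row of $B$ has norm at most $\varepsilon$.

### B.1 Proof of Theorem 4.1

Define
$$\Delta(z)=\log\mathbb E_{w\sim\mathcal N(0,I)}\,e^{\Phi(z)-\Phi(z+Bw)} .$$
This function is bounded because $\Phi$ is Lipschitz. Since $\pi(u)\propto\tilde\pi(u)e^{\Delta(Au)}$, the left side of (1) equals
$$J=\mathbb E_\pi\Delta(Au)-\mathbb E_{\tilde\pi}\Delta(Au)<\infty. \tag{2}$$
The main step is to control $\Delta$ through $\nabla\Phi$. This is what removes the dependence on $A$.

**Lemma B.1.** *Let $d=(G+\kappa/2)\varepsilon^2\sqrt N$. For all $z,z'\in\mathbb R^N$,*
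$$\Delta(z)-\Delta(z')\le d\,\|\nabla\Phi(z)-\nabla\Phi(z')\|+Ld^2/2 .$$

*Proof.* Throughout this proof, $w$ has density proportional to $e^{-\|w\|^2/2-\Phi(z+Bw)}$, and $o=Bw$. Then
$$\Delta(z')-\Delta(z)=\log\mathbb E\exp\{\Phi(z')-\Phi(z'+o)-\Phi(z)+\Phi(z+o)\}.$$
Jensen's inequality gives
$$\Delta(z)-\Delta(z')\le\sum_n\int_{z_n'}^{z_n}\big(f_n'(r)-\mathbb Ef_n'(r+o_n)\big)\,dr. \tag{3}$$

We compare each random offset $o_n$ with the deterministic offset $d_n=|\mathbb Eo_n|+\kappa\varepsilon^2/2$. Integration by parts gives $\mathbb Ew=-B^\top\mathbb E\nabla\Phi(z+o)$. Hence $\|\mathbb Eo\|\le\varepsilon^2G\sqrt N$, and $\sum_nd_n^2\le d^2$. By (F1),
$$\mathbb Ee^{\pm\kappa o_n}\le e^{\kappa d_n}.$$

The condition $|f_n'''|\le\kappa f_n''$ says that $e^{-\kappa r}f_n''(r)$ is nonincreasing and $e^{\kappa r}f_n''(r)$ is nondecreasing. Thus $f_n'(r)$ is a nondecreasing concave function of $e^{\kappa r}$, and a nonincreasing convex function of $e^{-\kappa r}$. Applying Jensen's inequality in each of these variables,
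$$f_n'(r-d_n)\le\mathbb Ef_n'(r+o_n)\le f_n'(r+d_n)\qquad\text{for all }r. \tag{4}$$

If $z_n\ge z_n'$, the lower bound in (4) shows that the $n$th term of (3) is at most
$$\int_{z_n'}^{z_n}\big(f_n'(r)-f_n'(r-d_n)\big)dr=\int_0^{d_n}\big(f_n'(z_n-r)-f_n'(z_n'-r)\big)dr .$$
If $z_n<z_n'$, the upper bound in (4) shows that it is at most
$$\int_0^{d_n}\big(f_n'(z_n'+r)-f_n'(z_n+r)\big)dr.$$
Since $0\le f_n''\le L$, in both cases the integrand over $[0,d_n]$ is at most $|f_n'(z_n)-f_n'(z_n')|+Lr$. Summing over $n$ and applying Cauchy–Schwarz proves the lemma. ∎

**The fourth-order bound.** Let $V(u)=\|u\|^2/2+\Phi(Au)$, so that $\tilde\pi\propto e^{-V}$. The function $\Phi$ is convex with $L$-Lipschitz gradient, so the standard co-coercivity inequality gives
$$V(u)-V(u')-\nabla V(u')^\top(u-u')\ge\frac1{2L}\|\nabla\Phi(Au)-\nabla\Phi(Au')\|^2 .$$
Average Lemma B.1 over a coupling of $u\sim\pi$ and $u'\sim\tilde\pi$, and take the infimum over couplings. By (2), Cauchy–Schwarz and (F2),
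$$J\le d\sqrt{2L\,\mathrm{KL}(\pi\|\tilde\pi)}+\frac{Ld^2}2\le d\sqrt{2LJ}+\frac{Ld^2}2\le\frac J2+\frac{3Ld^2}2 .$$
Thus $J\le3Ld^2$, which is (1). Logistic regression has $G=\kappa=1$ and $L=1/4$, giving $J\le\frac{27}{16}N\varepsilon^4$.

**The first-order bound.** It remains to show that $\mathrm{KL}(\pi\|\tilde\pi)\le2N\varepsilon$ in logistic regression. Let $Z$ and $\tilde Z$ be the prior expectations of the exact and approximate likelihoods. Then
$$\mathrm{KL}(\pi\|\tilde\pi)\le\mathrm{KL}(p\|\tilde p)=\mathbb E_p[\Phi(Au)-\Phi(Au+Bw)]+\log(\tilde Z/Z). \tag{5}$$
We have $f_n(r+o)\le f_n(r)+\max(-y_no,0)$. Jensen's inequality over the prior of $w$ therefore gives $\log(\tilde Z/Z)\le N\varepsilon/\sqrt{2\pi}$.

Let $P$ be the orthogonal projection onto the sum of the row spaces of $X$ and $X\bar U\bar U^\top$. Its rank is at most $2N$, and it satisfies $XP=X$ and $\|Bw\|\le\varepsilon\|P\beta\|$. Integration by parts against the vector field $P\beta$ gives
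$$\mathbb E_p\|P\beta\|^2+\mathbb E_p\sum_n(x_n^\top\beta)f_n'(x_n^\top\beta)=\operatorname{tr}P\le2N .$$
Since $rf_n'(r)=-y_nr\,\sigma(-y_nr)\ge-1/e$, we get $\mathbb E_p\|P\beta\|^2\le(2+1/e)N$. The expectation in (5) is consequently at most
$$\sqrt N\,\mathbb E_p\|Bw\|\le\sqrt{2+1/e}\;N\varepsilon .$$
Finally, $\sqrt{2+1/e}+1/\sqrt{2\pi}<2$. ∎

### B.2 Proof of Corollary 4.2

**Retained directions.** Let $S$ be an affine function of $u$ with mean zero and variance one under $\tilde\pi$. The tail bound in (F3) gives $\mathbb E_{\tilde\pi}e^{|S|/2}\le2\sqrt e$. By the variational formula for KL divergence,
$$\mathbb E_\pi|S|\le2\,\mathrm{KL}(\pi\|\tilde\pi)+2\log(2\sqrt e)\le4K+2.4 .$$
This proves the claim about means.

A variable whose density is at most $h$ has mean absolute value at least $1/(4h)$. Applying the density bound in (F3) under $\pi$, we obtain
$$\mathrm{Var}_\pi(S)^{1/2}\le4\,\mathbb E_\pi|S|\le8\,\mathrm{KL}(\pi\|\tilde\pi)+10\le16K+10. \tag{6}$$

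Suppose that $K\le1$. Then $\mathbb E_\pi S^2\le C$, so (F3) bounds the fourth moment of $S$ under both laws. Cauchy–Schwarz and the inequality $\int(\sqrt\pi-\sqrt{\tilde\pi})^2\le\mathrm{KL}(\pi\|\tilde\pi)$ give
$$\mathrm{Var}_\pi(S)-1\le\int S^2(\pi-\tilde\pi)\le\sqrt{2K}\,\big(2\mathbb E_\pi S^4+2\mathbb E_{\tilde\pi}S^4\big)^{1/2}\le C\sqrt K. \tag{7}$$

**General directions.** Write $v^\top\beta=v_1^\top u+v_2^\top w$. Let $\tau$ and $\tilde\tau$ be the standard deviations of $v_1^\top u$ under $p$ and $\tilde p$. Then $v^\top\tilde\Sigma v=\tilde\tau^2+\|v_2\|^2$, while (F1) gives $\mathrm{Var}_p(v_2^\top w)\le\|v_2\|^2$. By (6),
$$(v^\top\Sigma v)^{1/2}\le(16K+10)\tilde\tau+\|v_2\|,$$
so $\Gamma\le16K+11$. This also proves the second bound on $\Gamma$ when $K\ge1$.

For $K\le1$, which forces $\varepsilon\le1$, we need to control the cross term. Put $g(\beta)=(Bv_2)^\top\nabla\Phi(X\beta)$ and $W=\nabla^2\Phi(X\beta)\preceq I/4$. Integration by parts in $w$ gives
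$$\mathrm{Cov}_p(v_1^\top u,v_2^\top w)=-\mathrm{Cov}_p(v_1^\top u,g).$$
By (F1),
$$\mathrm{Var}_p(g)\le\mathbb E_p\big[(Bv_2)^\top WX(I+X^\top WX)^{-1}X^\top WBv_2\big]\le\mathbb E_p\big[(Bv_2)^\top WBv_2\big]\le\frac{\varepsilon^2\|v_2\|^2}4 .$$
It follows that
$$v^\top\Sigma v\le\tau^2+\|v_2\|^2+\varepsilon\tau\|v_2\|\le(1+\varepsilon/2)(\tau^2+\|v_2\|^2).$$
Together with (7), this gives $\Gamma^2\le(1+\varepsilon/2)(1+C\sqrt K)$. ∎

## Appendix C. Proofs of the lower bounds

Our examples can be *padded* as follows. To raise the retained rank, append new rows and columns forming a diagonal block with entries $2\varepsilon$. To raise $N$ or $D$, append zero rows or columns. Both posteriors factor over the blocks, so the laws of the original coordinates do not change.

### C.1 Proof of Theorem 5.1

Set $a=\max(1,\varepsilon)$ and $\rho=\min(1,\varepsilon^2)$, so that $K=Na\rho^2$. Let $\zeta\sim\mathcal N(0,1)$. We first quantify attenuation.

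**Lemma C.1.** *Let $Q(x)=\mathbb E\,\sigma(ax+\varepsilon\zeta/\sqrt2)$. Then $0\le Q'\le1$. Moreover, there is an absolute constant $c_0\in(0,1)$ such that $\sigma(ax)-Q(x)\ge c_0\rho$ for all $x\in[1,2]$.*

*Proof.* Put $\xi=\varepsilon\zeta/\sqrt2$. We have $\sigma'\le1/4$ and $\int\sigma'=1$, and the density of $\xi$ is at most $1/(\varepsilon\sqrt\pi)$. Hence $0\le Q'\le a\min\{1/4,1/(\varepsilon\sqrt\pi)\}\le1$.

For the second claim, use the symmetry of $\xi$ and the identity
$$\sigma(z+\xi)+\sigma(z-\xi)=1+\frac{\sinh z}{\cosh z+\cosh\xi}.$$
With $z=ax\in[1,2a]$, they give
$$\sigma(ax)-Q(x)=\frac12\tanh(z/2)\;\mathbb E\,\frac{\cosh\xi-1}{\cosh z+\cosh\xi}.$$
The fraction is nonnegative and increases with $|\xi|$. When $|\xi|\ge2\varepsilon$, it is at least $(\cosh2\varepsilon-1)/(2\cosh2a)$. This is at least $\rho/4$, as one sees from $2<\cosh2<4$ by treating $\varepsilon\le1$ and $\varepsilon\ge1$ separately. We may take $c_0=\frac18\tanh(1/2)\,\mathbb P(|\zeta|\ge2\sqrt2)$. ∎

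**The design.** Let $k=2\lfloor N/20\rfloor$, so that $N/20\le k\le N/10$. Put $\delta=c_0a\rho/16$. The coefficients are $(s,t,\theta,w_1,\dots,w_{k/2})$, with $\beta_1=s$. There are four groups of $k$ rows.

| Group | Linear predictors |
|---|---|
| 1 | $R(t+s)$, repeated $k$ times |
| 2 | $R(t-s)$, repeated $k$ times |
| 3 | $a\theta-\delta t$, repeated $k$ times |
| 4 | $a\theta+\delta t\pm\varepsilon w_j/\sqrt2$, with both signs for each $j\le k/2$ |

The columns are mutually orthogonal. Those of $s,t,\theta$ have norms at least $a\sqrt{2k}>\varepsilon$, and those of the $w_j$ have norm exactly $\varepsilon$. After padding to rank $M$ and $N$ rows, LR-GLM therefore discards exactly the $w_j$. All rows have norm at most $2R$. At least $k/2$ rows are zero, because $4k+k/2+M\le N$.

**A likely event.** Let $S_3$ and $S_4$ count the positive labels in groups 3 and 4, and put $T=S_3-S_4$. Since $\delta/a\le1/16$, the conditions
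$$s^*\in[1,2],\qquad t^*\in[3,4],\qquad x:=\theta^*-\delta t^*/a\in[1,2] \tag{8}$$
have prior probability at least $c$. Condition on any $(s^*,t^*,\theta^*)$ satisfying them.

We have $t^*\pm s^*\ge1$. All labels in groups 1 and 2 are therefore positive with probability at least
$$\sigma(R)^{2k}\ge1-2ke^{-R}\ge4/5. \tag{9}$$
The variable $T$ is conditionally independent of these labels. Averaging over the $w_j^*$ and using Lemma C.1,
$$\mathbb ET=k\big[\sigma(ax)-Q(x+2\delta t^*/a)\big]\ge k\big[c_0\rho-8\delta/a\big]=kc_0\rho/2 .$$
The rows of group 3 and the pairs of group 4 are conditionally independent, so $\mathrm{Var}(T)\le k/4+k/2\le k$. The assumption $K\ge1$ implies $k\rho^2\ge1/20$. Cantelli's inequality now gives
$$\mathbb P(T\ge kc_0\rho/4)\ge\frac{(kc_0\rho/4)^2}{k+(kc_0\rho/4)^2}\ge c .$$

Let $E$ be the event that (8) holds, all labels in groups 1 and 2 are positive, and $T\ge kc_0\rho/4$. We have shown that $\mathbb P(E)\ge c_1$ for an absolute constant $c_1>0$.

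**The exact posterior is wide.** Let $q(Y)$ be the exact posterior probability that $t\ge3$. Since the data come from the model,
$$\mathbb P\big(t^*\ge3,\ q(Y)<c_1/2\big)=\mathbb E\big[q(Y)\mathbf 1\{q(Y)<c_1/2\}\big]\le c_1/2 .$$
Thus $E'=E\cap\{q(Y)\ge c_1/2\}$ has probability at least $c_1/2$. We work on $E'$ from now on.

Given the other coefficients, the posterior density of $s$ is proportional to
$$e^{-s^2/2}\big[\sigma(R(t+s))\,\sigma(R(t-s))\big]^k .$$
It is even, so $\mathbb E_ps=0$. The second factor is at most one everywhere. By (9), it is at least $4/5$ when $t\ge3$ and $|s|\le2$. For $t\ge3$, the conditional second moment of $s$ is therefore at least $\frac45\mathbb E[\zeta^2\mathbf 1\{|\zeta|\le2\}]>\frac12$. It follows that $\mathrm{Var}_p(s)\ge c_1/4$.

**The approximate posterior is narrow.** Put $F=\delta T$. On $E$ we have
$$cK\le F\le\delta k\le kR. \tag{10}$$
Write $\ell(z)=\log(1+e^z)$. Under LR-GLM, the log likelihood of groups 3 and 4 is
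$$-Ft+a(S_3+S_4)\theta-k\big[\ell(a\theta-\delta t)+\ell(a\theta+\delta t)\big].$$
The bracket is even and convex in $t$, and hence nondecreasing in $|t|$. After including the prior and integrating out $\theta$, we can write
$$\tilde p(s,t)\propto r(s,t)\,H(|s|,|t|),\qquad r(s,t)\propto e^{-Ft}\big[\sigma(R(t+s))\,\sigma(R(t-s))\big]^k,$$
where $H$ is positive, bounded, and nonincreasing in each argument.

The law $r$ is explicit. Put $x_\pm=R(t\pm s)$ and $\eta=F/(2R)$, which lies in $(0,k/2]$ by (10). Under $r$, the variables $x_+$ and $x_-$ are independent, each with density proportional to $e^{-\eta x}\sigma(x)^k$. Thus $\sigma(x_\pm)\sim\mathrm{Beta}(k-\eta,\eta)$. Equivalently, $x_\pm$ is the logarithm of a ratio of independent Gamma variables with shapes $k-\eta\ge\eta$ and $\eta$.

The logarithm of a Gamma variable with shape $\alpha$ has variance $\sum_{j\ge0}(\alpha+j)^{-2}\le\alpha^{-1}+\alpha^{-2}$. Since $s=(x_+-x_-)/(2R)$,
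$$\mathbb E_r[s^2]=\frac{\mathrm{Var}_r(x_+)}{2R^2}\le\frac{\eta^{-1}+\eta^{-2}}{R^2}=\frac2{FR}+\frac4{F^2}. \tag{11}$$

It remains to check that the factor $H$ cannot increase this moment. We have
$$\sigma(R(t+s))\,\sigma(R(t-s))=\frac{e^{Rt}}{2(\cosh Rs+\cosh Rt)} .$$
Under $r$, the density of $(|s|,|t|)$ is therefore proportional to
$$\cosh\big((kR-F)t\big)\,(\cosh Rs+\cosh Rt)^{-k},\qquad s,t>0 .$$
The mixed derivative of its logarithm is
$$\frac{kR^2\sinh(Rs)\sinh(Rt)}{(\cosh Rs+\cosh Rt)^2}\ge0 .$$
Applying (F4) to $s^2$ and $-H$ gives $\mathbb E_{\tilde p}[s^2]=\mathbb E_r[s^2H]/\mathbb E_r[H]\le\mathbb E_r[s^2]$. By (10) and (11), $\mathbb E_{\tilde p}[s^2]\le C/(K\min(K,R))$. ∎

### C.2 Proof of Corollary 5.3

Take the design $X$ above with $R=\max(K,\varepsilon,\log N)$, and fix responses $Y$ from the event $E'$. Construct $X'$ by replacing the column of each $w_j$ with a column whose only nonzero entry is $\varepsilon$. Place these entries in distinct zero rows of $X$.

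The matrices $X$ and $X'$ have the same singular values and the same rank-$M$ truncation. The rule therefore reports the same variance of $\beta_1$ for both. Conservativeness for $(X,Y)$ forces this variance to be at least $c$.

For $(X',Y)$, the likelihood is a product of a function of $u$ and a function of $w$, and $\pi=\tilde\pi$. The exact variance of $\beta_1$ is then at most $C/K^2$. ∎

### C.3 Proof of Theorem 3.1

The upper bound is Corollary 4.2. For the lower bound we need one more example, for small $K$.

**Lemma C.2.** *There is an absolute constant $K_0\in(0,1)$ such that $\Gamma^*(N,M,\varepsilon)\ge1+c(\varepsilon+\sqrt K)$ whenever $K\le K_0$, $N\ge20$ and $1\le M\le N/2$.*

*Proof.* Note that $K\le K_0$ implies $\varepsilon\le K_0^{1/4}<1$. Let $0<\alpha_2<1<\alpha_1$ be constants, to be fixed below, and let $m\in\{0,\lfloor N/4\rfloor\}$. Take $m+2$ positive labels and the two columns
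$$(\alpha_1,\alpha_2,0,\dots,0)^\top,\qquad\frac\varepsilon2\big(\alpha_2/\alpha_1,\,-1,\,m^{-1/2},\dots,m^{-1/2}\big)^\top,$$
with coefficients $u$ and $w$. The last $m$ entries are absent when $m=0$. The columns are orthogonal and the second has norm less than $\varepsilon$, so the rank-one approximation discards $w$. There are enough remaining rows to pad to rank $M$.

Put $o=\varepsilon w/2$. The first two observations have likelihood
$$\Lambda(u,o)=\sigma(\alpha_1u+\alpha_2o/\alpha_1)\,\sigma(\alpha_2u-o).$$
Its second derivative in $o$ is bounded. Uniformly in $u$ and $o$, therefore,
$$\Lambda(u,o)=\Lambda(u,0)\big(1+o\,g(u)\big)+O(o^2),\qquad g(u)=\frac{\alpha_2}{\alpha_1}\sigma(-\alpha_1u)-\sigma(-\alpha_2u). \tag{12}$$
Here $\tilde\pi(u)\propto e^{-u^2/2}\Lambda(u,0)$. Define
$$\gamma_1=\mathrm{Cov}_{\tilde\pi}(u,g),\qquad\gamma_2=\mathrm{Cov}_{\tilde\pi}\big((u-\mathbb E_{\tilde\pi}u)^2,g\big).$$

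As $\alpha_1\to\infty$ and $\alpha_2\to0$, the law $\tilde\pi$ tends to the half-normal law. The function $(g+1/2)/\alpha_2$ tends to $u/4$ and is dominated by $1+|u|$. Hence $4\gamma_1/\alpha_2$ and $4\gamma_2/\alpha_2$ tend to the variance and the third central moment of the half-normal law, both of which are positive. Fix $\alpha_1$ and $\alpha_2$ once and for all so that $\gamma_1,\gamma_2>0$.

*The case $\sqrt K\le\varepsilon$.* Take $m=0$. Integrating (12) against polynomials of degree at most two under the prior gives
$$\mathrm{Var}_p(u)=\mathrm{Var}_{\tilde\pi}(u)+O(\varepsilon^2),\qquad\mathrm{Var}_p(w)=1+O(\varepsilon^2),\qquad\mathrm{Cov}_p(u,w)=\gamma_1\varepsilon/2+O(\varepsilon^2).$$
Testing with the functional $u/\mathrm{Var}_{\tilde\pi}(u)^{1/2}+w$ shows that $\Gamma\ge1+c\varepsilon$, provided $K_0$ is small enough.

*The case $\varepsilon\le\sqrt K$.* Take $m=\lfloor N/4\rfloor$. Let $\mu$ be the law with density proportional to $e^{-2o^2/\varepsilon^2}\sigma(o/\sqrt m)^m$. The exact posterior is proportional to $e^{-u^2/2}\Lambda(u,o)\,du\,\mu(do)$.

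By (F1), $\mathrm{Var}_\mu(o)\le\varepsilon^2/4$. Integration by parts gives
$$\mathbb E_\mu o=\frac{\varepsilon^2\sqrt m}4\,\mathbb E_\mu\sigma(-o/\sqrt m).$$
Thus $\mathbb E_\mu|o|/\sqrt m\le\varepsilon^2/4+\varepsilon/2\le3/4$. Using $\sigma(-x)\ge1/2-|x|/4$, we conclude that
$$\varepsilon^2\sqrt m/16\le\mathbb E_\mu o\le\varepsilon^2\sqrt m/4. \tag{13}$$
In particular, $\mathbb E_\mu o\ge c\sqrt K$ and $\mathbb E_\mu o^2\le CK$. Integrating (12) and normalizing now gives
$$\mathrm{Var}_p(u)=\mathrm{Var}_{\tilde\pi}(u)+\gamma_2\,\mathbb E_\mu o+O(\mathbb E_\mu o^2)\ge\mathrm{Var}_{\tilde\pi}(u)+c\sqrt K-CK .$$
For $K_0$ small enough, $\Gamma\ge1+c\sqrt K$. ∎

If the first two entries of the second column are set to zero, then $\mu$ is the exact posterior of $o$. Inequality (13), which needs only $\varepsilon\le1$, gives $\mathbb E_pw\asymp\varepsilon\sqrt N$. This is the example mentioned in Remark 4.3.

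**Completing the proof.** Theorem 5.1 with $R\ge K$ gives $\Gamma^*\ge cK$ for $K\ge1$. Since $\varepsilon\le\max(1,K)$, this proves the lower bound of Theorem 3.1 for all $K\ge K_1$, where $K_1\ge1$ is a sufficiently large absolute constant. Lemma C.2 proves it for $K\le K_0$.

Finally, suppose that $K_0\le K\le K_1$. The quantity $\Gamma^*$ is nondecreasing in $\varepsilon$, so we may decrease $\varepsilon$ until $K=K_0$ and obtain $\Gamma^*-1\ge c\sqrt{K_0}$. At the original value of $\varepsilon$ we have $\varepsilon+\sqrt K+K\le3K_1$, so the lower bound holds in this range too. ∎

### C.4 Proof of Proposition 5.4

Put $f(z)=\log(1+e^{-z})$ and $h=\varepsilon/2$. The minimizer $w_*$ of $w^2/2+f(hw)$ is positive, so we can fix $b$ with $2\sigma(-hw_*)<b<1$. For $R\ge1$, take three positive labels and
$$X=\begin{pmatrix}R&h/R\\-1&h\\b&0\end{pmatrix},\qquad\beta=(u,w).$$
The columns are orthogonal. The first has norm greater than one and the second has norm less than $\varepsilon$, so LR-GLM discards $w$. We let $R\to\infty$.

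**LR-Laplace.** The mode $\hat u$ minimizes $u^2/2+f(Ru)+f(-u)+f(bu)$. The derivative of this function at zero is $(1-b-R)/2<0$, so $\hat u>0$. Stationarity gives
$$R\,\sigma(-R\hat u)=\hat u+\sigma(\hat u)-b\,\sigma(-b\hat u)\ge(1-b)/2 .$$
The second derivative at $\hat u$ is at least $R^2\sigma(R\hat u)\sigma(-R\hat u)\ge R(1-b)/4$. The LR-Laplace variance of $u$ therefore tends to zero.

**Laplace and the exact posterior.** Up to a constant, the exact negative log posterior is $V_R=V_0+f(Ru+hw/R)$, where
$$V_0(u,w)=\frac{u^2+w^2}2+f(-u+hw)+f(bu).$$
The convex function $u\mapsto\min_wV_0(u,w)$ has derivative $\sigma(-hw_*)-b/2<0$ at zero. Hence the minimizer $(u_0,w_0)$ of $V_0$ has $u_0>0$.

We have $V_R\ge V_0$ and $V_R(u_0,w_0)\to V_0(u_0,w_0)$. By strong convexity of $V_0$, the minimizer of $V_R$ tends to $(u_0,w_0)$. At that minimizer, the first observation contributes $R^2f''(Ru+hw/R)\to0$ to $\partial_u^2V_R$, while $\partial_u^2V_0\le3/2$ everywhere. The Laplace variance of $u$ is at least $1/\partial_u^2V_R$, so its limit inferior is at least $2/3$.

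Finally, dominated convergence shows that the moments of the exact posterior converge to those of the density proportional to $e^{-V_0}\mathbf 1\{u>0\}$. Under that density, $u$ has positive variance. ∎
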